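\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{One Contraction Estimate Explains the Initialization Effect\\ in Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Bai and Zhang~\cite{zhao2024} showed that gradient flow for a two-layer network has a limiting trajectory as the initialization scale $\alpha$ tends to zero, and that this trajectory is selected by the ``initial imbalance ratio'' of the neurons. We give a short, self-contained proof. After shifting time and extending each trajectory by zero into the past, all scales $\alpha\ge 0$ solve the same integral equation with different forcing terms. A one-line estimate shows that this equation is a contraction in $L^1$, so it remains only to take the limit of the explicit forcing term. The argument also improves the error bound from $O(\alpha^{1/2})$ to $O(\alpha\log\frac1\alpha)$, and it shows that different imbalance ratios give different trajectories.
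\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the initialization helps decide which fit is found. When the initial weights are small, training lingers near the saddle at the origin and forgets most of its starting point. To understand the outcome, one needs to know what is remembered.

Zhao, Bai and Zhang~\cite{zhao2024} answered this question for two-layer networks with smooth activation. In the limit of vanishing scale, one number per neuron survives, and the direction of the vector of these numbers fixes the trajectory. Their proof imports three lemmas from Li, Luo and Lyu~\cite{li2021}: a growth bound, a linearization error bound, and a stability bound for pairs of solutions. It follows two solutions of different scales up to an intermediate radius, compares them there, propagates the error, and tunes the radius to obtain a Cauchy criterion.

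In this paper we replace that construction by one estimate. The only tools for the trajectory theorem are Banach's fixed point theorem and the basic theory of ordinary differential equations. Our results are the following.

\textbf{Limiting Trajectory:} We prove the main theorem of~\cite{zhao2024} (Theorem~\ref{thm1}) for every width, input dimension and $C^2$ activation that it covers. Existence of the limit and its dependence on the initialization are obtained together.

\textbf{Convergence Point:} We deduce the companion theorem of~\cite{zhao2024} on the end point of training (Theorem~\ref{thm2}) by the classical argument of \L{}ojasiewicz.

\textbf{Rate of Convergence:} The same estimate gives a faster rate, which is optimal among general dynamical systems (Theorem~\ref{thm3} and Example~\ref{ex:sharp}).

\section{Related works}

The closest predecessor of~\cite{zhao2024} is Theorem~5.3 of Li, Luo and Lyu~\cite{li2021}, which treats a simple top eigenvalue by matching at an intermediate radius. It is also the result quoted in recent work on diagonal linear networks~\cite{zhao2026}. Jacot et al.~\cite{jacot2021} study deep linear networks by setting up a correspondence between fast escape paths of the loss and those of its Taylor approximation. They then argue separately that small initializations approach such a path. Kumar and Haupt~\cite{kumar2025} obtain limiting trajectories for homogeneous networks. The same limit occurs in population dynamics, where it has been computed for scalar flows by separation of variables~\cite{baker2018} and constructed for scalar maps by telescoping~\cite{bauman2023}.

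The integral operator that we use is the classical Lyapunov--Perron operator of invariant manifold theory; see \cite[Chapter~13]{coddington1955}. Its usual role is to construct the limiting orbit. Our contribution is to place the orbits with $\alpha>0$ in the same equation, through a discontinuous forcing term, and to use the $L^1$ norm, in which these forcing terms converge. Lemma~\ref{lem:loj} is the standard length estimate of \L{}ojasiewicz~\cite{loj1965,loj1984}, whose consequence for the stability of local minima appears in Absil and Kurdyka~\cite{absil2006}. We claim no novelty for it.

\section{Preliminaries}

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm. The parameter vector is $\theta=(a_1,w_1,\dots,a_m,w_m)\in\R^p$, where $a_k\in\R$, $w_k\in\R^d$ and $p=m(d+1)$. For arbitrary data $(x_i,y_i)\in\R^d\times\R$, the network and the loss are
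\[
f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k^\top x),\qquad
\ell(\theta)=\frac12\sum_{i=1}^n\bigl(f_\theta(x_i)-y_i\bigr)^2 .
\]
For $\sigma\in C^2$, let $\phi(\theta,t)$ be the flow of the $C^1$ vector field $-\nabla\ell$. It is defined for all $t\ge0$, because Cauchy--Schwarz and $\ell\ge0$ give
\[
\norm{\phi(\theta,t)-\theta}^2\le t\int_0^t\norm{\partial_s\phi(\theta,s)}^2\,ds\le t\,\ell(\theta).
\]
A saddle point is a critical point that is neither a local minimum nor a local maximum. The scale $\alpha$ always tends to $0$ from above.

\subsection{Initial imbalance ratio}

Set
\[
\gamma=\sigma'(0)\sum_{i=1}^n y_ix_i,\qquad
C_k(\theta)=a_k\norm{\gamma}+w_k^\top\gamma,\qquad
C(\theta)=(C_1(\theta),\dots,C_m(\theta)).
\]
Following~\cite{zhao2024}, we call $C(\theta)/\norm{C(\theta)}$ the \emph{initial imbalance ratio}.

The factor $\sigma'(0)$ is omitted in~\cite{zhao2024}. This makes no difference when $\sigma'(0)=1$, as for the activations $\tanh s$ and $s/(1+s^2)$ used there. For general $\sigma'(0)\ne0$ the factor is needed.

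\begin{example}
Let $m=d=n=1$, $x_1=y_1=1$ and $\sigma(s)=-s$. Without the factor we would have $C=a+w$, which vanishes at both $(0,0)$ and $(1,-1)$. The first point is stationary. The flow from $\alpha(1,-1)$ satisfies $w=-a$ and $\dot a=a(1-a^2)$, so $a(\log\frac1\alpha)=(2-\alpha^2)^{-1/2}$, which does not tend to $0$. Part (ii) of Theorem~\ref{thm1} would therefore fail.
\end{example}

\section{Effect of small initialization}

\subsection{Initialization and limiting trajectory}

The following is Theorem~1 of~\cite{zhao2024}, with $\gamma$ as above. The error bound and the ``only if'' directions are additions.

\begin{theorem}\label{thm1}
Suppose that $\sigma\in C^2(\R)$, $\sigma(0)=0$, $\sigma'(0)\neq0$ and $\sum_i y_ix_i\ne0$. Put $\tau_\alpha=\frac1{\norm{\gamma}}\log\frac1\alpha$.
\begin{enumerate}[(i)]
\item For all $\theta\in\R^p$ and $t\in\R$, the limit $h(\theta,t)=\lim_{\alpha\to0}\phi(\alpha\theta,t+\tau_\alpha)$ exists. The error is $O(\alpha\log\frac1\alpha)$, uniformly on bounded sets of $(\theta,t)$.
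\item We have $h(\theta_1,\cdot)=h(\theta_2,\cdot)$ if and only if $C(\theta_1)=C(\theta_2)$.
\item Let $T_\theta=\{h(\theta,t):t\in\R\}$. If $C(\theta_1)$ and $C(\theta_2)$ are nonzero, then $T_{\theta_1}=T_{\theta_2}$ if and only if $\theta_1$ and $\theta_2$ have the same initial imbalance ratio.
\end{enumerate}
\end{theorem}

We prove this in Appendices~\ref{app1} and~\ref{app2}. The meaning of $C$ is visible in the linearized flow $\dot\theta=A\theta$, where $A=-\nabla^2\ell(0)$. The top eigenvalue of $A$ is $\norm\gamma$, and up to a constant the numbers $C_k(\theta)$ are the coordinates of the projection $P\theta$ onto its eigenspace. The shifted linear trajectory $e^{(t+\tau_\alpha)A}\alpha\theta$ tends to $e^{\norm\gamma t}P\theta$, so the theorem is evident for the linearized flow. Our proof shows that, near the origin, the true trajectory is a Lipschitz function of the linear one, and that this function does not depend on $\alpha$.

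\subsection{Initialization and end point of training}

For analytic activations one can also let $t\to\infty$. The next statement is Theorem~2 of~\cite{zhao2024}; its proof is in Appendix~\ref{app3}.

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, let $\sigma$ be real analytic. Write $h_\infty(\theta)=\lim_{t\to\infty}h(\theta,t)$ whenever this limit exists.
\begin{enumerate}[(i)]
\item The function $h$ is defined on all of $\R^p\times\R$.
\item If $\{h(\theta,t):t\ge0\}$ is bounded, then $h_\infty(\theta)$ exists. When $C(\theta)\neq0$, it depends only on the initial imbalance ratio.
\item Suppose that $h_\infty(\theta_0)$ exists and is not a saddle point of $\ell$. Then $h_\infty$ is defined near $\theta_0$ and continuous at $\theta_0$. The inner limit below exists for small $\alpha$, and
\[
h_\infty(\theta_0)=\lim_{\alpha\to0}\lim_{t\to\infty}\phi(\alpha\theta_0,t+\tau_\alpha).
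\]
\end{enumerate}
\end{theorem}

\section{Extension to general dynamical systems}

As in~\cite{zhao2024}, the network result follows from a statement about an arbitrary vector field, here Theorem~\ref{thm3}. Let $\mu>0$ be the top eigenvalue of the linearization, let $\lambda<\mu$ be the next one, and put $\tau_\alpha=\frac1\mu\log\frac1\alpha$. Our error bound is
\begin{equation}\label{eq:rate}
\varepsilon(\alpha)=\alpha\int_0^{\tau_\alpha}e^{\lambda s}\,ds\ \asymp\
\begin{cases}
\alpha^{1-\lambda/\mu},&\lambda>0,\\
\alpha\log\frac1\alpha,&\lambda=0,\\
\alpha,&\lambda<0.
\end{cases}
\end{equation}
In each case this is of smaller order than the bound $\alpha^{(\mu-\lambda)/(2\mu-\lambda)}$ of~\cite{li2021,zhao2024}. It cannot be improved in this generality.

\begin{example}\label{ex:sharp}
Consider $\dot\xi=\mu\xi+\xi\eta$, $\dot\eta=\lambda\eta$, started at $\alpha(1,1)$. Direct integration gives $\xi(\tau_\alpha)=e^{\varepsilon(\alpha)}$, which exceeds its limit $1$ by at least $\varepsilon(\alpha)$.
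\end{example}

Theorem~3 of~\cite{zhao2024} allows initial points $\alpha v+O(\alpha)$, where $v$ is a top eigenvector and the perturbation is orthogonal to the top eigenspace in coordinates that diagonalize the linearization. These points have the form $\alpha\theta$ with $\theta$ bounded and with projection $v$ onto that eigenspace. They are covered because our bound is uniform in $\theta$. That theorem also assumes a $C^2$ vector field, whereas a $C^2$ activation provides only a $C^1$ one. We use a weaker hypothesis that such networks do satisfy.

\section{Conclusion}

The dependence of small-initialization training on the imbalance ratio is an instance of continuous dependence of a fixed point on its forcing term. This view removes the intermediate radius and the auxiliary lemmas from the proof, and it sharpens the rate.

The method requires a positive eigenvalue at the origin, so it does not address the degenerate saddles of deeper networks. As in~\cite{zhao2024}, boundedness of the limiting trajectory and avoidance of saddle points remain hypotheses of Theorem~\ref{thm2}.

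\appendix
\section{Proof of Theorems}

\subsection{A general theorem}\label{app1}

In this subsection, $\phi$ denotes the flow of $\dot\theta=g(\theta)$, where $g\in C^1(\R^p;\R^p)$ and solutions exist for all $t\ge0$. Such a flow is $C^1$, and hence Lipschitz on bounded subsets of $\R^p\times[0,\infty)$.

\begin{theorem}\label{thm3}
Suppose that $g(0)=0$ and $\nabla g(\theta)=A+O(\norm\theta)$ as $\theta\to0$, where $A$ is diagonalizable over $\R$ with largest eigenvalue $\mu>0$. Let $P$ be the projection onto the eigenspace of $\mu$ along the other eigenspaces, and let $\lambda<\mu$ be an upper bound for the other eigenvalues. Then, with $\tau_\alpha=\frac1\mu\log\frac1\alpha$, the limit
\[
h(\theta,t)=\lim_{\alpha\to0}\phi(\alpha\theta,t+\tau_\alpha)
\]
exists for all $(\theta,t)$ and depends on $\theta$ only through $P\theta$. The error is $O(\varepsilon(\alpha))$, with $\varepsilon$ as in \eqref{eq:rate}, uniformly on bounded sets of $(\theta,t)$.
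\end{theorem}

\textbf{Intuition of the Theorem:} A perturbation made at time $s$ is amplified by at most $e^{\mu(t-s)}$ by time $t$. At time $s$ the trajectory has size $O(e^{\mu s})$, so the nonlinear term has Lipschitz constant $O(e^{\mu s})$. The product of these factors does not depend on $s$, which suggests measuring paths by their plain integral over time.

\begin{proof}[\textbf{Formal Proof of Theorem~\ref{thm3}}]
Choose coordinates in which $A$ is diagonal, so that $\norm{e^{sA}}\le e^{\mu s}$ for $s\ge0$. Let $N(\xi)=g(\xi)-A\xi$. By hypothesis $N(0)=0$, and there is $K>0$ such that $N$ is $K\rho$-Lipschitz on the ball $\norm\xi\le\rho$ for each $\rho\le1$. Fix $R>0$, let $\norm\theta\le R$, and take any $t_0\le0$ with
\[
2Re^{\mu t_0}\le\min\{1,\ \mu/(2K)\}.
\]

\emph{Step 1: the contraction.} Let $X$ be the closed subset of $L^1((-\infty,t_0];\R^p)$ defined by $\norm{u(t)}\le2Re^{\mu t}$ almost everywhere, with norm $\norm u_1=\int_{-\infty}^{t_0}\norm{u(t)}\,dt$. For $u\in X$ define the continuous function
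\[
Gu(t)=\int_{-\infty}^t e^{(t-s)A}N(u(s))\,ds .
\]
For $u,v\in X$ and $t\le t_0$,
\begin{equation}\label{eq:key}
\norm{Gu(t)-Gv(t)}\le\int_{-\infty}^t e^{\mu(t-s)}\,2KRe^{\mu s}\,\norm{u(s)-v(s)}\,ds
\le 2KRe^{\mu t}\,\norm{u-v}_1 .
\end{equation}
By the choice of $t_0$ we have $\int_{-\infty}^{t_0}2Re^{\mu t}dt\le\frac1{2K}$. Integrating \eqref{eq:key} therefore gives $\norm{Gu-Gv}_1\le\frac12\norm{u-v}_1$. Taking $v=0$ in \eqref{eq:key} and using $\norm u_1\le\frac1{2K}$ gives $\norm{Gu(t)}\le Re^{\mu t}$.

Thus, for every measurable $z$ with $\norm{z(t)}\le Re^{\mu t}$, the map $u\mapsto z+Gu$ is a contraction of $X$. We represent its fixed point by the function for which $u=z+Gu$ holds at every $t\le t_0$. If $u$ and $\tilde u$ are the fixed points for $z$ and $\tilde z$, then $\norm{u-\tilde u}_1\le2\norm{z-\tilde z}_1$. Inserting this in \eqref{eq:key} yields
\begin{equation}\label{eq:lip}
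\norm{u(t_0)-\tilde u(t_0)}\le\norm{z(t_0)-\tilde z(t_0)}+\mu\norm{z-\tilde z}_1 .
\end{equation}

\emph{Step 2: the forcing terms.} For $\alpha>0$ so small that $-\tau_\alpha<t_0$, set
\[
z_\alpha(t)=\begin{cases}e^{(t+\tau_\alpha)A}\alpha\theta,&t\ge-\tau_\alpha,\\ 0,&t<-\tau_\alpha,\end{cases}
\qquad\text{and}\qquad z_0(t)=e^{\mu t}P\theta .
\]
Since $\alpha e^{\mu\tau_\alpha}=1$, both are bounded by $Re^{\mu t}$. Call the corresponding fixed points $u_\alpha$ and $u_0$. The iterates of $u\mapsto z_\alpha+Gu$ starting from $0$ all vanish before $-\tau_\alpha$, hence so does $u_\alpha$. On $[-\tau_\alpha,t_0]$, the equation $u_\alpha=z_\alpha+Gu_\alpha$ is then the variation-of-constants form of $\dot u=g(u)$, $u(-\tau_\alpha)=\alpha\theta$. Consequently
\[
u_\alpha(t_0)=\phi(\alpha\theta,t_0+\tau_\alpha).
\]

\emph{Step 3: the limit.} For $t\ge-\tau_\alpha$, the difference $z_\alpha(t)-z_0(t)=e^{(t+\tau_\alpha)A}\alpha(\theta-P\theta)$ has norm at most $R\alpha e^{\lambda(t+\tau_\alpha)}$. For earlier $t$ its norm is at most $Re^{\mu t}$. Hence
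\[
\norm{z_\alpha-z_0}_1\le R\varepsilon(\alpha)+\frac{R\alpha}{\mu},\qquad
\norm{z_\alpha(t_0)-z_0(t_0)}\le Re^{\lambda t_0}\alpha^{1-\lambda/\mu}.
\]
Both bounds are $O(\varepsilon(\alpha))$ by \eqref{eq:rate}, so \eqref{eq:lip} gives $u_\alpha(t_0)=u_0(t_0)+O(\varepsilon(\alpha))$. Applying $\phi(\cdot,t-t_0)$, we get
\[
\phi(\alpha\theta,t+\tau_\alpha)=\phi\bigl(u_0(t_0),t-t_0\bigr)+O(\varepsilon(\alpha)),
\]
uniformly for $\norm\theta\le R$ and bounded $t\ge t_0$. The function $u_0$ was built from $P\theta$ alone. Since $R$ may be arbitrarily large and $t_0$ arbitrarily negative, the proof is complete.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm3}:
\begin{enumerate}[(a)]
\item $h$ is continuous, and $h(\theta,\cdot)$ solves the differential equation on $\R$;
\item $h(c\theta,t)=h(\theta,t+\frac1\mu\log c)$ for every $c>0$;
\item $e^{-\mu t}h(\theta,t)\to P\theta$ as $t\to-\infty$.
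\end{enumerate}
\end{corollary}

\begin{proof}
Continuity follows from locally uniform convergence, and the proof above shows that $h(\theta,t)=\phi(u_0(t_0),t-t_0)$ for $t\ge t_0$. This gives (a). For (b), substitute $c\alpha$ for $\alpha$ in the limit. For (c), estimate \eqref{eq:key} with $u=u_0$ and $v=0$ gives $\norm{h(\theta,t_0)-e^{\mu t_0}P\theta}\le4KR^2e^{2\mu t_0}/\mu$ for all sufficiently negative $t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}\label{app2}

\begin{proof}
Let $g=-\nabla\ell$ and $f_i(\theta)=f_\theta(x_i)$. Since $\sigma(0)=0$, both $f_i$ and $\nabla f_i$ are $O(\norm\theta)$ near the origin. In particular $g(0)=0$. The Hessian $\nabla^2f_i$ is block diagonal, with $k$-th block
\[
\begin{pmatrix}0&\sigma'(w_k^\top x_i)\,x_i^\top\\ \sigma'(w_k^\top x_i)\,x_i&a_k\,\sigma''(w_k^\top x_i)\,x_ix_i^\top\end{pmatrix}
=\sigma'(0)\begin{pmatrix}0&x_i^\top\\ x_i&0\end{pmatrix}+O(\norm\theta).
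\]
No third derivative is needed here, because $\sigma''$ is multiplied by $a_k$. Therefore
\[
\nabla g=\sum_{i=1}^n\bigl[(y_i-f_i)\nabla^2f_i-\nabla f_i\nabla f_i^\top\bigr]=A+O(\norm\theta),
\]
where $A$ is block diagonal with $m$ copies of $\left(\begin{smallmatrix}0&\gamma^\top\\ \gamma&0\end{smallmatrix}\right)$. This symmetric block has simple eigenvalues $\pm\norm\gamma$, and its other eigenvalues, if any, are $0$. Its top eigenvector is $b=(\norm\gamma,\gamma)$, so the $k$-th block of $P\theta$ is $C_k(\theta)\,b/\norm b^2$. Thus $P\theta$ and $C(\theta)$ are linear functions of each other.

Theorem~\ref{thm3} with $\mu=\norm\gamma$ and $\lambda=0$ now gives (i) and the ``if'' part of (ii). If $\theta_1$ and $\theta_2$ have the same imbalance ratio, then $C(\theta_1)=C(c\theta_2)$ for some $c>0$. By Corollary~\ref{cor}(b),
\begin{equation}\label{eq:shift}
h(\theta_1,t)=h\bigl(\theta_2,t+\tfrac1\mu\log c\bigr)\quad\text{for all }t,
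\end{equation}
so $T_{\theta_1}=T_{\theta_2}$. This proves every assertion of Theorem~1 of~\cite{zhao2024}.

For the converses, Corollary~\ref{cor}(c) recovers $P\theta$ from $h(\theta,\cdot)$, which settles (ii). If $T_{\theta_1}=T_{\theta_2}$, uniqueness of solutions gives an $s$ with $h(\theta_1,t)=h(\theta_2,t+s)$ for all $t$. Then $P\theta_1=e^{\mu s}P\theta_2$ by Corollary~\ref{cor}(c), so the ratios agree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{app3}

As in~\cite{zhao2024}, we use the gradient inequality of \L{}ojasiewicz~\cite{loj1965}. If $\ell$ is real analytic and $\bar\theta\in\R^p$, there are $r,\kappa>0$ and $\nu\in(0,1)$ such that
\[
\norm{\nabla\ell(\xi)}\ge\kappa\,|\ell(\xi)-\ell(\bar\theta)|^{\nu}\qquad\text{on } B=\{\xi:\norm{\xi-\bar\theta}\le r\}.
\]
Given $\bar\theta$ and these constants, define a continuous function vanishing at $\bar\theta$ by
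\[
W(\xi)=\norm{\xi-\bar\theta}+\frac{|\ell(\xi)-\ell(\bar\theta)|^{1-\nu}}{\kappa(1-\nu)} .
\]

\begin{lemma}\label{lem:loj}
Suppose that $W(\xi)<r$, and that $\ell\ge\ell(\bar\theta)$ at all points of the forward orbit of $\xi$ that lie in $B$. Then $\phi(\xi,t)$ converges as $t\to\infty$, and its limit is within distance $W(\xi)$ of $\bar\theta$.
\end{lemma}

\begin{proof}
Write $\theta(t)=\phi(\xi,t)$ and $E(t)=\ell(\theta(t))-\ell(\bar\theta)$. Let $t_*\in(0,\infty]$ be the first time at which $\theta(t)$ reaches $\partial B$. On $[0,t_*)$ the function $E$ is nonnegative and $\dot E=-\norm{\dot\theta}^2$, so the solution is stationary once $E=0$. While $E>0$,
\[
-\frac{d}{dt}E^{1-\nu}=(1-\nu)E^{-\nu}\norm{\nabla\ell(\theta)}\,\norm{\dot\theta}\ge\kappa(1-\nu)\norm{\dot\theta}.
\]
The length of the path on $[0,t_*)$ is thus at most $E(0)^{1-\nu}/(\kappa(1-\nu))$, and so $\norm{\theta(t)-\bar\theta}\le W(\xi)<r$ there. Hence $t_*=\infty$, and finite length implies convergence.
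\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
Part (i) is contained in Theorem~\ref{thm1}.

(ii) By boundedness, $h(\theta,t_j)\to\bar\theta$ for some point $\bar\theta$ and some sequence $t_j\to\infty$. The loss along $h(\theta,\cdot)$ decreases to $\ell(\bar\theta)$, and $W(h(\theta,t_j))\to0$. Lemma~\ref{lem:loj} applies to $\xi=h(\theta,t_j)$ for large $j$, so $h_\infty(\theta)$ exists. By \eqref{eq:shift} it depends only on the imbalance ratio.

(iii) The point $\bar\theta=h_\infty(\theta_0)$ is the limit of a trajectory, so it is critical. Suppose that it is a local maximum. The loss along $h(\theta_0,\cdot)$ decreases to $\ell(\bar\theta)$, so it is then eventually constant, and $h(\theta_0,\cdot)\equiv\bar\theta$ by uniqueness of solutions. Corollary~\ref{cor}(c) forces $\bar\theta=0$. But the origin is a saddle point, since $A$ has eigenvalues of both signs. Hence $\bar\theta$ is a local minimum, and we shrink $r$ so that $\ell\ge\ell(\bar\theta)$ on $B$.

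Given $\delta\in(0,r)$, choose $t_1$ with $W(h(\theta_0,t_1))<\delta$. By continuity of $W$ and $h$, and by Theorem~\ref{thm1}(i), we also have $W(\xi)<\delta$ for
\[
\xi=h(\theta,t_1)\ \text{ with $\theta$ near $\theta_0$},\qquad\text{and}\qquad
\xi=\phi(\alpha\theta_0,t_1+\tau_\alpha)\ \text{ with $\alpha$ small}.
\]
By Lemma~\ref{lem:loj}, the flow from each of these points converges to a limit within distance $\delta$ of $\bar\theta$. As $\delta$ is arbitrary, the first family gives the existence of $h_\infty$ near $\theta_0$ and its continuity at $\theta_0$. The second gives the exchange of limits.
\end{proof}

\end{document}
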